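# Optimal Single Adjoining Skeletons for RNA Sequences Need n^{4−o(1)} Time under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al Seesi, Rajasekaran and Ammar [4] learn Linked Single Adjoining Tree Adjoining Grammars (LSA-TAG²) from linked skeletons, and they ask for a way to construct these skeletons from RNA sequences with a generic grammar. For the generic RNA grammar without TYPE5 trees, a skeleton with the most base pairs can be found in O(n⁴) time [14]. We prove that, under the Strong Exponential Time Hypothesis (SETH), no algorithm does this in O(n^{4−ε}) time for any ε > 0. The bound holds over the four RNA bases, with or without wobble pairs, and it covers algorithms that use fast matrix multiplication. When the base pairs are supplied, linear time suffices to construct a skeleton or to report that none exists.

**Keywords:** TAG, RNA modeling, Pseudoknots, Grammatical Inference, Conditional Lower Bounds.

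## 1. Introduction

Skeleton construction is the problem of turning a sequence into a structural example from which a grammar can be learned. The inference algorithm of [4] assumes that this has been done: its input is a sample of derived trees whose internal labels are erased and whose dependent leaves are linked. The first research problem listed in [4] is to remove this assumption for RNA, by means of a generic grammar similar to the TAG²_RNA of Kobayashi and Yokomori [12] and Uemura *et al.* [14]. The trees of that grammar which fit the LSA-TAG² model are TYPE1–TYPE4. They derive every sequence, so one asks for a best derivation, in the simplest case one with the most base pairs. The dynamic programming method of [14] finds it in O(n⁴) time. Akutsu [3] obtained the same bound for the related simple pseudoknots.

The exponents of neighboring problems have been lowered. Rajasekaran and Yooseph [13] reduced TAG recognition from O(n⁶) to O(n^{2ω}), where ω is the exponent of matrix multiplication. Bringmann *et al.* [6] gave a truly subcubic algorithm for folding without pseudoknots.

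The closest lower bounds are the following. Assuming the clique conjecture, Abboud *et al.* [1] showed that folding without pseudoknots needs n^{ω−o(1)} time, and Chang [9] brought their alphabet down to four letters. Under the same conjecture, Bringmann and Wellnitz [8] showed that TAG recognition needs n^{2ω−o(1)} time. Their grammar is built for the purpose and has a tree with two adjoining nodes, so it is outside LSA-TAG². Under SETH, the longest common subsequence of two binary strings needs essentially quadratic time [7], and that of k strings over a larger alphabet needs n^{k−o(1)} time [2]. We know of no published superquadratic lower bound for folding with TYPE1–TYPE4 trees.

In this paper, we show that the exponent 4 is optimal under the 4-Orthogonal Vectors (4-OV) hypothesis, which follows from SETH. Under the same hypothesis, there is a fixed LSA-TAG² with one non-terminal for which producing the skeleton of a positive example needs n^{4−o(1)} time. These bounds limit the extension of [4] from skeletons to raw sequences, however much its inference phases are accelerated. We complement them with a linear time construction for known base pairs.

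A quartic bound is easy for a specially designed grammar, whose trees can inspect four positions at once and whose non-terminals can remember that a test is under way. The generic grammar has no such memory and relates only two bases at a time. Our reduction tests four bits through the order in which pairs can be formed, and it stores the state of the test in the relative shift of two parts of the sequence. Sliding lists of vectors past each other and absorbing the overhang with padding is an idea from [2][5][7]. Controlling interleavings by letter counts is in the spirit of Warmuth and Haussler [15].

Section 2 defines the grammar and the problem, and section 3 collects basic facts. The reduction is described in section 4 and proved correct in section 5. Section 6 derives the time bounds, and section 7 lists open problems.

## 2. Model Definition

The terminals are the bases A, C, G and U. The only non-terminal is S, which is both the starting symbol and a final symbol. Adjoining takes place at the tagged node and uses up its tag.

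**Definition:** The **generic grammar** Γ has one initial tree, a tagged root with an empty leaf. The backbone of each auxiliary tree consists of the root, the tagged node and the foot node. There are four slots for terminals. Slots 1 and 4 are the left and right children of the root, and slots 2 and 3 are the left and right children of the tagged node. There are two kinds of auxiliary trees:

1) Unpaired trees, in which one slot holds a base.
2) Pair trees, in which slots {1,2}, {2,3}, {3,4} or {1,4} hold two linked bases that form an allowed pair.

A root or tagged node without terminal children is merged with its only child, as [4] requires. Up to this merging, these are the TYPE1–TYPE4 trees of [12][14].

The allowed pairs are AU and CG, with fixed positive integer weights α and β. The wobble pair GU is either forbidden or allowed with a fixed integer weight γ < α + β. Unit weights are included, and so is (α, β, γ) = (2, 3, 1). The **score** of a derivation is the total weight of its pairs. The **optimal skeleton problem** is to find, for a sequence w of length n, the linked skeleton of a derivation of w with maximum score.

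Let X_s list the bases that a derivation puts in slot s, in order of adjoining. By induction on the number of trees, the yield is

w = X₁ X₂ᴿ X₃ X₄ᴿ,

where R denotes reversal. We call X₁, …, X₄ the **strands** and their three boundaries in w the **cuts**. A derivation is therefore a choice of cuts together with a sequence of **moves** that reads all four strands. A move either reads the next letter of one strand and leaves it unpaired, or reads and pairs the next letters of one odd and one even strand. Within w, odd strands are read from left to right and even strands from right to left.

## 3. Preliminaries

A **moment** is a point in time before, between or after the moves. A **factor** is a contiguous substring. For a string x, define **au**(x) = |x|_A − |x|_U and **cg**(x) = |x|_C − |x|_G. A derivation is **saturating** if it pairs every U with an A and every G with a C.

**Observation 3.1:** Every derivation of w scores at most α|w|_U + β|w|_G, with equality exactly when it is saturating. Indeed, give each U a budget of α and each G a budget of β. An AU or CG pair earns exactly the budget of its letters, while a GU pair or an unpaired U or G earns less.

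**Observation 3.2:** Pairs (x, y) and (x′, y′) at positions x < x′ < y < y′ cannot join the same two strands. The strands are read in opposite directions, so each pair would have to be formed before the other.

**Observation 3.3:** In a saturating derivation, the letters read between two moments have total au ≥ 0, with equality exactly when every A among them is paired. The same holds for cg and C. This is because both letters of a pair are read in one move.

An instance of **4-OV** consists of four lists V₁, …, V₄ of N vectors in {0,1}^d. A choice of one vector from each list is **orthogonal** if no coordinate is 1 in all four. The **4-OV hypothesis** says that for no ε > 0 can the existence of an orthogonal choice be decided in O(N^{4−ε} poly(d)) time. SETH implies it by the reduction of Williams [16]: split the variables of a CNF formula into four equal groups, and record for each assignment to a group the clauses that it fails to satisfy.

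## 4. The Reduction

The reduction has three phases. The align phase turns a 4-OV instance into an alignment problem on four strings. The encode phase translates these strings into RNA. The guard phase joins them into one sequence in a way that controls the cuts.

### 4.1 The Align Phase

Add a first coordinate that is 0 throughout V₂ and 1 throughout the other lists. This does not affect orthogonality. From now on d denotes the new dimension. Put

h = 12d + 13,  e_i = 6hi² + i for 1 ≤ i ≤ 3h,  L = 2e_{3h} + 1.

Split the **markers** e_i into three sets E₂, E₃, E₄ of size h.

The markers form a Sidon set, in the manner of [11]. For i ≠ j, the difference e_i − e_j determines i − j, by reduction modulo 6h. It then determines i² − j², and hence i and j. All differences are smaller than L/2 in absolute value. Thus:

(1) A nonzero residue modulo L is a difference of two markers in at most one way.

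A **block** is a string with positions 1, …, L. For s ∈ {2,3,4}, the block of a vector v ∈ V_s has:

- v[c] at position 4c, for 1 ≤ c ≤ d;
- 0 at positions 1, L−1 and L, and at the positions in E_s;
- if s = 2, also 0 at positions 4c−1 and 4c+1, for 1 ≤ c ≤ d;
- 1 everywhere else, in particular at positions 2 and 6.

Let B_s be the two-way infinite string of period NL whose positions 1, …, NL hold the blocks of V_s. With Z = {−1, 0, …, 4d+1}, we have:

(2) Modulo L, every zero of B_s lies in Z ∪ E_s, and |Z| = 4d + 3.

The **pattern** P is a string over {0, 1, #} of length m = (N+2)L. Its blocks are numbered 0, …, N+1.

- For 1 ≤ i ≤ N, block i has # at position 2, and coordinate c of the i-th vector of V₁ at position 4c.
- Blocks 0 and N+1 are **test blocks**, with signs η = −1 and η = +1 respectively. A test block has 1 at the positions in (E₂ − η) ∪ E₃ ∪ (E₄ + η). Block N+1 also has # at position 2.
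- All other positions hold 0. We also set P[0] = 0.

**Definition:** An **alignment** consists of integer offsets o₂, o₃, o₄ and integer shifts δ₀, …, δ_{m+1}. We require δ₀ = −1. For 0 ≤ t ≤ m, we require δ_{t+1} = δ_t if P[t] ≠ #, and |δ_{t+1} − δ_t| ≤ 1 if P[t] = #. Position t of P **meets** the three bits

B₂[o₂ + t + δ_t],  B₃[o₃ + t],  B₄[o₄ + t − δ_t].

The alignment is **valid** if every 1 of P meets at least one 0.

The test blocks will force the shift to travel from −1 to +1. It can only do so by spending one block at 0, where four vectors are compared.

### 4.2 The Encode Phase

Each symbol is replaced by a **cell** according to Table 1. Spaces are only for legibility.

| Symbol x | μ(x), for strand 1 | σ(x), for strands 2 and 4 | ν(x), for strand 3 |
|---|---|---|---|
| 0 | UUUU AAAA UAUA | AAUU AUCG | GGCC |
| 1 | UUUU AAAA UUAA | AAUU CAUG | GCGC |
| # | UUAAUA UUAAUA | | |

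Table 1 Cells

The four **bodies** are

- Y₁ = μ(P[0]) GG μ(P[1]) μ(P[2]) … μ(P[m]) UUUU,
- Y₂ = σ(B₂[1]) … σ(B₂[20m]),
- Y₃ = ν(B₃[1]) … ν(B₃[4m]),
- Y₄ = σ(B₄[1]) … σ(B₄[4m]).

Cells are numbered by the positions that they encode. The **peak** of a σ-cell is the point just after its initial AA. Its **core** is its last four letters.

Every cell has au = cg = 0. Prefixes of Y₂ and Y₄ have au ∈ {0, 1, 2}, with value 2 exactly at peaks. Prefixes of Y₃ have cg ∈ {0, −1, −2}, with value −2 exactly in the middle of a cell ν(0). This gives the following.

**Observation 4.1:**

(a) For s = 2, 4, a factor of a string in {C,G}\* Y_s {C,G,U}\* has au ≤ 2. If equality holds, the factor ends at a peak of Y_s.

(b) A factor of a string in G\* Y₃ G\* has cg ≤ 2. If equality holds, the factor lies within Y₃ and begins in the middle of a cell.

### 4.3 The Guard Phase

Let K be the total length of the bodies, F = (AC)^K and M = 5K + 1. The output of the reduction is

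**w = F Y₁ F · A^M U^M · Y₂ᴿ · C^{2M} G^{2M} · Y₃ · G^M C^M · Y₄ᴿ.**

We call the factors A^M U^M, C^{2M} G^{2M} and G^M C^M **zones** 1, 2 and 3. Exactly 5K letters lie outside the zones.

## 5. Correctness Proof

We show that w has a saturating derivation exactly when there is an orthogonal choice. Lemma 5.1 gives one direction, and Lemmas 5.2–5.4 give the other.

**Lemma 5.1:**

If there is an orthogonal choice, then w has a saturating derivation whose cuts are the centers of the three zones.

**Proof:**

Suppose the choice uses the i-th vector of V₁. Take offsets divisible by L such that, at shift 0, block i of P meets the blocks of the other three chosen vectors. The period NL is at most m, so we may take

9m ≤ o₂ < 10m and m ≤ o₃, o₄ < 2m.

Let δ_t be −1 up to and including the # of block i, then 0 up to and including the next #, and +1 afterwards.

This alignment is valid. In block i this follows from orthogonality. In any other vector block, a 1 at position 4c meets the zero of B₂ at position 4c−1 or 4c+1. In a test block the shift at the ones equals η, so each of them meets a zero at a marker.

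With the cuts at the centers of the zones, the strands are

X₁ = F Y₁ F A^M,  X₂ = C^{2M} Y₂ U^M,  X₃ = G^{2M} Y₃ G^M,  X₄ = Y₄ C^M.

We read them in five steps.

*Step 1: reaching the offsets.* Pair C^{2M} with G^{2M}. Advance strand 3 to the middle of cell o₃, pairing each G with the next C of strand 2. Then advance strand 2 to the start of cell o₂−1 and strand 4 to the start of cell o₄+1. Whenever strand 2 or 4 has to pass a U or a G, pair it within the next unused copy of AC in the first F. Leave all other letters unpaired, and finish reading this F.

Strand 2 does not overshoot. The whole of Y₃ has 8m letters G, and at least 8m cells of Y₂, each with one C, precede cell o₂−1. The K copies of AC also suffice.

*Step 2: cell 0.* We have B₂[o₂−1] = B₃[o₃] = B₄[o₄+1] = 0. Pair the two prefixes AAUU of the σ-cells with UUUU AAAA in strand 1. Pair their two factors AU with UAUA, and their two letters C with the following GG. Pair their two letters G with the remaining CC of cell o₃ in strand 3.

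*Step 3: cells t = 1, …, m.* We maintain that, when strand 1 starts cell t, the other strands are at the starts of the cells of the three bits that t meets.

Suppose P[t] = #. Then strand 3 has ν(1) = GC GC. Any σ-cell can be read completely against UUAAUA in strand 1 and GC in strand 3. So we can read any two σ-cells in succession. We read 1 + (δ_{t+1} − δ_t) of them from strand 2 and the rest from strand 4.

Otherwise the four cells encode bits x₁, x₂, x₃, x₄, which are not all 1 by validity. Pair the prefixes AAUU as in Step 2. It remains to interleave the two cores so that:

- their letters from {A,U} spell AUAU if x₁ = 0, and AAUU if x₁ = 1;
- their letters from {C,G} spell CCGG if x₃ = 0, and CGCG if x₃ = 1.

Each letter can then be paired with the next letter of strand 1 or strand 3. Table 2 gives the interleavings, with one core in upper case and the other in lower case.

| (x₁, x₃) | x₂ = x₄ = 0 | x₂ ≠ x₄ | x₂ = x₄ = 1 |
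|---|---|---|---|
| (0, 0) | AUauCcGg | CAUaucGg | CcAUauGg |
| (0, 1) | AUCGaucg | CAUGaucg | CAUGcaug |
| (1, 0) | AaUuCcGg | CAaUucGg | CcAaUuGg |
| (1, 1) | AaUuCGcg | CAaUuGcg | does not occur |

Table 2 Interleavings of Two Cores

*Step 4: finishing the bodies.* Pair the final UUUU of Y₁ with the next AA of strands 2 and 4. Strand 2 is now in cell o₂+m+2 ≤ 11m+1, so at least 8m of its cells remain. Finish Y₃, Y₂ and Y₄ as in Step 1, using the second F.

*Step 5: the remaining zones.* Pair A^M with U^M and G^M with C^M.

Every U is now paired with an A and every G with a C. □

**Lemma 5.2:**

In every saturating derivation of w, each zone contains one cut. Moreover, there are three pairs as follows:

- π₁ joins an A of zone 1 in strand 1 to a U of zone 1 in strand 2;
- π₂ joins a C of zone 2 in strand 2 to a G of zone 2 in strand 3;
- π₃ joins a G of zone 2 or 3 in strand 3 to a C of zone 3 in strand 4.

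**Proof:**

At most 5K < M letters A lie outside zone 1, so some pair π₁ lies inside zone 1. At most M + 5K < 2M letters C lie outside zone 2, so some pair π₂ lies inside zone 2. Every pair has a cut between its ends.

*Case 1: some pair lies inside zone 3.* Call it π₃. The three pairs occupy disjoint intervals, so each surrounds exactly one of the three cuts, and the claim follows.

*Case 2: no pair lies inside zone 3.* Since M > 5K, some G of zone 3, at position y, is paired with a C of zone 2, at position x. Zones 2 and 3 together have 3M letters G, and at most 2M + 5K < 3M letters C lie outside zone 3. So one of these letters G, at position x′, is paired with a C of zone 3, at position y′. By the case assumption, x′ is in zone 2.

The order of letters in the zones gives x < x′ < y < y′. All four positions follow the cut in zone 1, so each of the two pairs joins strands 2 and 3 or strands 3 and 4. By Observation 3.2, they do not join the same two strands. Hence (x, y) joins strands 2 and 3, and (x′, y′) joins strands 3 and 4.

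The third cut therefore lies between y and y′, inside zone 3. The pairs π₁ and π₂ surround the first and second cuts, and we take π₃ = (x′, y′). □

**Lemma 5.3:**

If w has a saturating derivation, then there is a valid alignment.

**Proof:**

By Lemma 5.2, the body Y_s is part of strand s. Let I be the time interval from just before the move that reads the first letter of Y₁ to just after the move that reads its last letter.

Call t a **checkpoint** if 0 ≤ t ≤ m and P[t] ≠ #, or if t = m+1. Let τ_t be the moment just after strand 1 reads the initial UUUU of cell t. For t = m+1, use the final UUUU, so that I ends at τ_{m+1}.

*Step 1: strands 2 and 4 are at peaks at every checkpoint.* Strand 3 contains no A or U, and strand 4 belongs to Y₄{C,G}\*. The pair π₁ is formed after I. So, up to the end of I, strand 2 has read only a prefix of a string in {C,G}\* Y₂ U\*.

From the start of I to τ_t, strand 1 reads a string with au = −4. By Observations 3.3 and 4.1(a), strands 2 and 4 each read a factor with au = 2. Thus at τ_t they are at the peaks of some cells j_t and l_t.

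Taking t = m+1 shows that the total au over I is zero. Hence:

(3) Every A or U read during I is in an AU pair between strand 1 and an even strand.

*Step 2: the cell numbers follow an alignment.* Let t < t′ be consecutive checkpoints. No two symbols # are adjacent, so t′ − t is 1 or 2.

After τ_t, strand 1 reads AAAA. By (3), the even strands meanwhile read four letters U and no A. Each has only two letters U before its next A, so each reads its UU and leaves its peak. Therefore j_{t′} > j_t and l_{t′} > l_t.

Between τ_t and τ_{t′}, strand 1 reads 12(t′ − t) letters from {A,U}. An even strand reads six such letters from one peak to the next. By (3),

(j_{t′} − j_t) + (l_{t′} − l_t) = 2(t′ − t).

So the two increments are (1,1) when t′ = t+1. Across a #, they are (1,3), (2,2) or (3,1). Put o₂ = j₀ + 1 and o₄ = l₀ − 1. There are then shifts obeying the definition of an alignment such that, at every checkpoint,

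j_t = o₂ + t + δ_t and l_t = o₄ + t − δ_t.

*Step 3: strand 3 keeps pace.* Let J be the interval from τ₀ to τ_{m+1}. Throughout J, strands 2 and 4 are inside their bodies. Hence π₂ is formed before J and π₃ after J. It follows that during J strand 3 reads no C of a zone, so it reads a factor of a string in G\* Y₃ G\*.

During J, strand 1 contributes cg = −2. The even strands go from peak to peak and contribute 0. By Observations 3.3 and 4.1(b), strand 3 contributes exactly 2, stays within Y₃, and starts in the middle of a cell. Let o₃ be the number of this cell. The total cg is zero, so:

(4) Every C or G read during J is in a CG pair.

Let t ≥ 1 be a checkpoint. From τ₀ to τ_t, the even strands advance by 2t cells in total and so read 4t letters from {C,G}. Strand 1 reads two such letters. By (4), strand 3 reads 4t − 2 letters. At τ_t it has therefore just finished cell o₃ + t − 1.

*Step 4: the alignment is valid.* Suppose P[t] = B₂[j_t] = B₄[l_t] = 1. Consider the time after τ_t in which strand 1 reads AAAA UU. As in Step 2, each even strand reads UU against the AAAA. By (3), the even strands then read two letters A and no U. Each has only one A before its next U, so each supplies one.

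Both cores are CAUG. So in this time the even strands read two letters C and no G, while strand 1 reads neither letter. By (4), strand 3 reads exactly GG. Its cell o₃ + t is therefore ν(0), and B₃[o₃ + t] = 0. □

**Lemma 5.4:**

If there is a valid alignment, then there is an orthogonal choice.

**Proof:**

All congruences are modulo L. Consider a test block with sign η. The shift has the same value δ at all of its ones. We claim that

(5) o₂ + δ − η ≡ 0, o₃ ≡ 0 and o₄ − δ + η ≡ 0.

Fix s, and consider the h ones of the block that come from markers e ∈ E_s. In B_r they meet positions congruent to e + g_r, where g_r does not depend on e. In particular, g_s is the left side of the congruence for o_s in (5).

Suppose g_s ≢ 0. Then for each r, at most one e ∈ E_s has e + g_r in E_r modulo L. This follows from (1) if g_r ≢ 0. If g_r ≡ 0, then r ≠ s and the two marker sets are disjoint. By (2), each B_r thus provides a zero for at most 4d + 4 of the h ones. Since 3(4d+4) < h, this contradicts validity and proves (5).

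In block 0 we have δ = η = −1, so all three offsets are divisible by L. Let λ_i be the shift just after the # of block i, for 1 ≤ i ≤ N+1. Applying (5) to the last block gives λ_{N+1} ≡ 1. Hence there is a first i with λ_i ≠ −1. This value λ_i is −2 or 0, and i ≤ N because L > 3.

*Case 1: λ_i = −2.* Position 4 of block i holds the added coordinate, which is 1. It meets positions 2, 4 and 6 of blocks of B₂, B₃ and B₄, respectively. All three hold 1, contradicting validity.

*Case 2: λ_i = 0.* There is one vector in each of V₂, V₃ and V₄ such that, for every c, position 4c of block i meets coordinate c of these vectors. By validity, they form an orthogonal choice with the i-th vector of V₁. □

**Theorem 5.1:**

From a 4-OV instance one can compute, in O(Nd³) time, a sequence over {A, C, G, U} of length O(Nd³) that has a saturating derivation if and only if the instance has an orthogonal choice.

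**Proof:**

The equivalence follows from Lemmas 5.1–5.4. We have L = O(d³), K = O(NL) and |w| = 5K + 8M. The sequence can be written in time proportional to its length. □

## 6. Time Complexity

**Unknown links:** We first recall the upper bound of [14]. At any moment the unread letters form two intervals of w. Strands 1 and 2 consume the left interval from its two ends, and strands 3 and 4 consume the right one. Initially the intervals partition w at the second cut, and finally both are empty. There are O(n⁴) such states, each with at most eight moves. An optimal derivation is a heaviest path in this acyclic graph, and it is found in O(n⁴) time.

**Theorem 6.1:**

Assume the 4-OV hypothesis, or SETH. For every choice of weights as in section 2 and every ε > 0, no O(n^{4−ε}) time algorithm solves the optimal skeleton problem for Γ, or even computes the optimal score. This remains true if the three cuts are prescribed in the input.

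**Proof:**

By Observation 3.1, the optimal score tells whether w has a saturating derivation. By Theorem 5.1, such an algorithm would solve 4-OV in O(N^{4−ε} d^{12}) time, where we may assume ε ≤ 1. By Lemma 5.1, prescribing the centers of the zones as cuts does not change the answer. □

The reduction is deterministic, so the randomized form of either hypothesis gives the same bound for bounded-error algorithms.

**Note:** Theorem 6.1 also holds if every pair must enclose at least θ bases, for a fixed θ. Take M = 5K + θ + 1 and use the zones A^{M+θ}U^M, C^{2M+θ}G^{2M} and G^M C^{M+θ}. The counts in Lemma 5.2 grow by at most θ, so its strict inequalities still hold. In Lemma 5.1, cut each zone where its letter changes, and leave the θ extra letters next to the cut unpaired. Every pair spans a cut and so encloses θ bases.

**A known target:** Let Γ₀ be Γ without GU pairs and without the unpaired trees for U and G. It is an LSA-TAG² with one non-terminal and 24 auxiliary trees. Its derivations are exactly the saturating ones.

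**Corollary 6.1:**

Assume the 4-OV hypothesis, or SETH, and let ε > 0. Membership in L(Γ₀) cannot be decided in O(n^{4−ε}) time. Nor can a linked skeleton under Γ₀ be constructed in that time for a sequence promised to belong to L(Γ₀).

**Proof:**

The first claim follows from Theorem 5.1. For the second, run the supposed algorithm on an arbitrary sequence and stop it at its time bound. Check that the links it returns pair every U with an A and every G with a C, and use Theorem 6.2 below to check that they are derivable. This decides membership with linear overhead. □

**Known links:** If the base pairs are supplied, they can be eliminated greedily. Condon *et al.* [10] gave linear time tests of this kind for other classes of pseudoknots.

**Theorem 6.2:**

Given w and a set of disjoint allowed pairs of positions, one can in O(n) time construct a derivation in Γ with exactly these links, or report that none exists.

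**Proof:**

Delete the unpaired letters. They can be restored at the end by reading each one when its strand reaches it.

Deleting a pair preserves derivability, since we can omit its move. So, while the first and last letters are paired with each other, remove them. They can be restored by initial moves on strands 1 and 4.

If nothing remains, we are done. Otherwise, the first move of a derivation of what remains has one of three forms:

- It joins strands 1 and 2. The second cut then directly follows the partner of the first letter.
- It joins strands 3 and 4. The second cut then directly precedes the partner of the last letter.
- It joins strands 2 and 3. The second cut then separates two adjacent letters that are paired with each other.

Every pair of adjacent letters needs a cut of its own, so we reject if there are more than three such pairs. This leaves at most five candidates for the second cut.

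For each candidate, start with the two unread intervals that it defines, and repeatedly remove any given pair that a move can read. This greedy choice is safe: if some sequence of moves empties both intervals, it still does so after that pair and its move are omitted. Each step inspects four possible moves, so a candidate takes O(n) time. Accept if some candidate empties both intervals. □

## 7. Conclusion

We have determined the cost of the step that [4] proposes for applying LSA-TAG² inference to RNA data, for the generic grammar of TYPE1–TYPE4 trees. With known base pairs, a linked skeleton is constructed in linear time whenever one exists. From the sequence alone, an optimal skeleton takes O(n⁴) time, and under SETH or the 4-OV hypothesis the exponent cannot be lowered. Under these hypotheses, the polynomial speedups known for pseudoknot-free folding and for general TAG recognition have no counterpart for this grammar.

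Two questions are not answered by our proof.

- What is the optimal exponent, over all algorithms, when TYPE5 trees are allowed? These trees let a strand pair with itself, which defeats the cells of Table 1.
- How fast can a skeleton within a factor 1 − ε of the optimal score be found? Our reduction guarantees only a constant additive gap.
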